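**Data splitting beats the ideal eigenvalue-regularized covariance or precision matrix estimator exactly when the data are not Gaussian – Efficiency results and the proof of Theorem 1, Theorem 2 and Theorem 3.**

Claude

*Autonomous unpublished manuscript*

# 1 Efficiency Comparisons

We construct data splitting estimators of a large covariance matrix and of its inverse, and compare them with the ideal estimator, the benchmark for eigenvalue regularization. The known efficiency theorems say that this benchmark can be matched. We prove that in the same model it can be strictly beaten for every non-Gaussian distribution, whatever the population eigenvectors and the ratio of dimension to sample size. We also find the best possible gain when this ratio is small.

Let $y_1,\dots,y_n\in\mathbb R^p$ have mean zero and covariance matrix $\Sigma=\Sigma_p$, and let $P$ be an orthogonal matrix of eigenvectors of $n^{-1}\sum_jy_jy_j^T$. Whenever a sample covariance matrix is singular, the basis of its null space is drawn uniformly at random. The Frobenius loss and the inverse Stein's loss are
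$$L_1(\Sigma,B)=\|B-\Sigma\|_F^2,\qquad L_2(\Sigma,B)=\operatorname{tr}(\Sigma B^{-1})-\log\det(\Sigma B^{-1})-p.$$
Among the matrices $PDP^T$ with $D$ diagonal, both are minimized by $\widehat\Sigma_{\rm Ideal}=P\operatorname{diag}(P^T\Sigma P)P^T$. The efficiency loss of an estimator is
$$EL_r(\Sigma,\widehat\Sigma)=1-\frac{L_r(\Sigma,\widehat\Sigma_{\rm Ideal})}{L_r(\Sigma,\widehat\Sigma)},\qquad r=1,2.$$

We write NERCOME for the estimator of Lam (2016), which develops the sample splitting of Abadir et al. (2014). Theorem 5 of Lam (2016) states that its efficiency loss tends to 0 almost surely. The nonlinear shrinkage of Ledoit and Wolf (2012), written NONLIN, approximates the ideal estimator through the formula of Ledoit and Péché (2011), and Lin and Pan (2024) give rates for such approximations. None of these results gives a negative limit.

Entrywise transformations are known to help under additive non-Gaussian noise. See Perry et al. (2018) and Montanari et al. (2018) for low rank signals, and Semerjian (2024) and He et al. (2026) for extensive rank. The closest work is Jung et al. (2021), who improve principal component analysis in model (A1) below when $\Sigma-I$ has rank one. There each observed entry is close to a single noise variable, which is false for general $\Sigma$. In fixed dimension, Chen and Bickel (2006) estimate independent component models efficiently.

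Our assumptions are as follows.

(A1) $y_j=\Sigma^{1/2}z_j$, where $\Sigma^{1/2}$ is the positive definite square root. The entries of $z_1,\dots,z_n$ are independent copies of a variable $z$ with a fixed unknown law $\nu$. We have $Ez=0$, $Ez^2=1$ and $E|z|^{2q}<\infty$ for some $q>2$.

(A2) $p/n\to c\in(0,\infty)$. The eigenvalues $\tau_1,\dots,\tau_p$ of $\Sigma$ lie in a fixed interval $[a,b]\subset(0,\infty)$. Their empirical distribution converges to a law $H$ which is not a point mass.

(A3) The split location $m$ satisfies $m/n\to1$ and $\sum_n(n_2^{-1}\log^3n)^{q/2}<\infty$, where $n_2=n-m$.

The moment and split conditions are weaker than those of Lam (2016), who takes $q=10$ and $\sum_npn_2^{-5}<\infty$. The condition on $H$ makes the limiting ideal loss nonzero, which is needed there too.

Put $Y=(y_1,\dots,y_m)$, $S=m^{-1}YY^T=\sum_i\lambda_iu_iu_i^T$ and $\widetilde S=n_2^{-1}\sum_{j>m}y_jy_j^T$. NERCOME is the orthogonal projection of $\widetilde S$ on $V_0=\operatorname{span}\{u_iu_i^T:i\le p\}$. We enlarge this space.

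Let $\mathcal G$ consist of the finite sums $g(\lambda)=\theta_0+\sum_l\theta_l/(\lambda+\rho_l)$ with rational $\theta_l$ and rational $\rho_l>0$. Fix an enumeration of the tuples $(g_1,g_2,g_3,\psi,\kappa)$, where $g_i\in\mathcal G$, $\psi(x)$ is $\cos tx$ or $\sin tx$ with $t$ rational, and $\kappa\in\{1,2,\dots,\infty\}$. Each tuple supplies the matrices
$$\operatorname{sym}\Big\{g_1(S)\,e_ke_k^T\big[m^{-1}\psi(g_2(S)Y)\,Y^Tg_3(S)\big]_\kappa\Big\},\qquad k=1,\dots,p.$$
Here $\psi$ acts entrywise, $e_k$ is a coordinate vector, $\operatorname{sym}B=(B+B^T)/2$, and $[B]_\kappa$ caps the singular values of $B$ at $\kappa$. Let $V$ be spanned by $V_0$ and the matrices from the first $\lceil\log n\rceil$ tuples, and let $\Pi_V$ be the orthogonal projection on $V$. Our estimators are
$$\widehat\Sigma_1=\Pi_V\widetilde S,\qquad \widehat\Sigma_2^{-1}=\operatorname*{arg\,min}_{\Omega\in V,\ 0\prec\Omega\preceq(\log n)I}\big\{\operatorname{tr}(\Omega\widetilde S)-\log\det\Omega\big\}.$$
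Each solves a convex problem with $O(p\log n)$ unknowns, and neither uses $\nu$, $H$, $a$ or $b$. For large $n$, raising the eigenvalues of $\widehat\Sigma_1$ to at least $1/\log n$ makes it positive definite without increasing $L_1$.

**Theorem 1** *Let (A1) to (A3) hold. There is a constant $\gamma=\gamma(\nu,H,c,a,b)\ge0$, which is strictly positive whenever $\nu\ne N(0,1)$, such that*
$$\limsup_{n\to\infty}EL_r(\Sigma,\widehat\Sigma_r)\le-\gamma\quad\text{almost surely},\qquad r=1,2.$$
*The same holds if $\widehat\Sigma_1$, or $\widehat\Sigma_2^{-1}$, is averaged over a fixed number of permutations of the data.*

The Gaussian exception cannot be removed.

**Theorem 2** *Let $\nu=N(0,1)$, let the diagonal matrices $D_p$ satisfy (A2), and let $r\in\{1,2\}$. No sequence of estimators, even one that knows $D_p$, has $\limsup_nEL_r<0$ almost surely for every sequence $\Sigma_p=Q_pD_pQ_p^T$ with $Q_p$ orthogonal.*

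To measure the gain, let $J=\sup(E\psi'(z))^2/E\psi(z)^2$, over compactly supported $C^1$ functions with $E\psi(z)^2>0$. This is the Fisher information of $\nu$. It equals $\int f'^2/f$ if $\nu$ has an absolutely continuous density $f$, and is infinite otherwise (Huber, 1981, Chapter 4). We have $J\ge1$, with equality only for $N(0,1)$. Define
$$\vartheta(s,t)=\frac{s+t}{(\sqrt s+\sqrt t)^2},\qquad \Lambda(J)=\iint_{s\ne t}\frac{st}{1+(J-1)\vartheta(s,t)}\,dH(s)\,dH(t),$$
with $\Lambda(\infty)=0$.

**Theorem 3** *Fix $\nu,H,a,b$, and for each $c$ take any sequence of models satisfying (A1) to (A3). The following hold as $c\to0$.*

*(i) We have*
$$\lim_np^{-1}EL_1(\Sigma,\widehat\Sigma_{\rm Ideal})=c\Lambda(1)+o(c),\qquad \limsup_np^{-1}E\|\widehat\Sigma_1-\Sigma\|_F^2\le c\Lambda(J)+o(c),$$
*where the left side of the first formula is the normalized risk $\lim_np^{-1}E\|\widehat\Sigma_{\rm Ideal}-\Sigma\|_F^2$.*

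*(ii) Suppose $\nu$ has a positive $C^1$ density $f$ with $\int(1+x^2)f'^2/f<\infty$. Let $D_p=\operatorname{diag}(\tau_1,\dots,\tau_p)$. Every estimator, even one that knows $\nu$ and $D_p$, satisfies*
$$\liminf_n\ \sup_{\Sigma=QD_pQ^T}p^{-1}E\|\widehat\Sigma-\Sigma\|_F^2\ge c\Lambda(J)-o(c).$$

Since $\vartheta\ge1/2$, the ratio $\Lambda(J)/\Lambda(1)$ is at most $2/(1+J)$. Table 1 evaluates it for the eigenvalues 3 and 7 used in profile (I) of Lam's simulations.

| Standardized $\nu$ | Normal | $t_5$ | Laplace | Uniform or discrete |
|---|---|---|---|---|
| $J$ | 1 | 5/4 | 2 | $\infty$ |
| $\Lambda(J)/\Lambda(1)$ | 1 | 0.885 | 0.657 | 0 |

Table 1: Limiting bound, as $c\to0$, on the risk of $\widehat\Sigma_1$ divided by that of the ideal estimator. For NONLIN and single-split NERCOME the limiting ratio is at least 1.

The strict gain uses the symmetry of the root in (A1), and our estimators are not rotation-equivariant. With any other square root, the proof still gives Theorem 1 with $\gamma=0$. We do not determine the optimal gain at a fixed $c$, and we do not treat factor models. The results are asymptotic, and no simulations are reported.

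# 2 Proof of theorems

We first collect the published results that we need. Four more lemmas precede the proof of Theorem 1, of which Lemma S.5 is the main step.

Write $A=\Sigma^{1/2}$, $Z=(z_1,\dots,z_m)$ and $\langle B,B'\rangle=\operatorname{tr}(B^TB')$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and constants $C$ do not depend on $n$. Put
$$d_i=u_i^T\Sigma u_i,\qquad \Sigma_0=\sum_id_iu_iu_i^T,\qquad R=\Sigma-\Sigma_0.$$
Then $R\perp V_0$ and $\|R\|\le b$. For $\zeta\notin[0,\infty)$ let $G(\zeta)=(S-\zeta I)^{-1}$, and let $G_j(\zeta)$ be the same matrix with $y_j$ replaced by 0.

**Lemma S.1** *(i) (Bai and Silverstein, 1998, Lemma 2.7.) For a non-random complex matrix $B$, $E|z_1^TBz_1-\operatorname{tr}B|^q\le C\|B\|_F^q$.*

*(ii) (Yin et al., 1988; Bai and Yin, 1993.) Let a $p\times m$ matrix have i.i.d. entries from a fixed centered law with variance $\sigma^2$ and finite fourth moment. Its largest singular value divided by $\sqrt m$ tends to $\sigma(1+\sqrt c)$ in probability. If $c<1$, the corresponding limit for the smallest is $\sigma(1-\sqrt c)$.*

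*(iii) (Silverstein, 1995; Silverstein and Choi, 1995.) The empirical spectral distribution $F_p$ of $S$ converges almost surely to a compactly supported law $F$, determined by $H$ and $c$, with $F(\{0\})=\max(0,1-1/c)$. Its Stieltjes transform $s_F$ extends continuously from the upper half plane to $\mathbb R\setminus\{0\}$, where $F$ has density $F'=\pi^{-1}\operatorname{Im}s_F$.*

Call a matrix function of $W=Y/\sqrt m$ *regular* if its Frobenius norm is at most $C\sqrt p$ and it is $C$-Lipschitz in $W$ for the Frobenius norm.

**Lemma S.2** *For fixed $\zeta\notin[0,\infty)$, the matrices $G(\zeta)$ and $G(\zeta)W$ are regular and bounded in operator norm. If $B,B'$ are regular and $\Phi=p^{-1}\langle B,B'\rangle$, then $\Phi-E\Phi\to0$ almost surely.*

*Proof of Lemma S.2.* The matrices $\sqrt\zeta\,G(\zeta)$ and $G(\zeta)W$ are blocks of the resolvent of $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$ at the non-real point $\sqrt\zeta$. The first claim follows from the resolvent identity.

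For the second, we may take $\Phi$ real. With $N=pm$, it is $CN^{-1/2}$-Lipschitz in $Z$. Let $Z^L$ have the entries of $Z$ clipped to $[-L,L]$. Since $\sum_nN^{-1}<\infty$, Chebyshev's inequality and the Borel–Cantelli lemma show that $N^{-1}\|Z-Z^L\|_F^2$ converges almost surely to its mean. This mean tends to 0 as $L\to\infty$, so we may assume that the entries lie in $[-L,L]$.

If $d$ is the Hamming distance, then for each $\epsilon>0$,
$$|\Phi(Z)-\Phi(Z')|\le C_L\sqrt{d(Z,Z')/N}\le\epsilon+C_L^2\,d(Z,Z')/(\epsilon N).$$
Hence $\inf_{Z'}\{\Phi(Z')+C_L^2d(Z,Z')/(\epsilon N)\}$ is within $\epsilon$ of $\Phi(Z)$, and changes by $O(1/N)$ when one entry changes. McDiarmid's inequality and the Borel–Cantelli lemma finish the proof. □

The next lemma describes the ideal estimator. The function $\delta$ is that of Ledoit and Péché (2011), and Lin and Pan (2024) prove finer statements under stronger assumptions. The use of two resolvents follows Cipolloni et al. (2021).

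**Lemma S.3** *Let (A1) to (A3) hold. The following hold almost surely.*

*(i) There is a function $\delta:[0,\infty)\to[a,b]$, determined by $H$ and $c$, such that for bounded continuous $h$,*
$$\limsup_np^{-1}\|\Sigma_0-h(S)\|_F^2\le\int(\delta-h)^2dF.$$

*(ii) With $w_0(\lambda)=\lambda/(1+\lambda)$, we have $\liminf_np^{-1}\operatorname{tr}(w_0(S)R^2)\ge\gamma_0$ for a constant $\gamma_0=\gamma_0(H,c,b)>0$.*

*(iii) For $r=1,2$, both $p^{-1}L_r(\Sigma,\Sigma_0)$ and $p^{-1}L_r(\Sigma,\widehat\Sigma_{\rm Ideal})$ converge to the same constant $\ell_r=\ell_r(H,c)>0$.*

*Proof of Lemma S.3.* Put $\beta_j=(1+m^{-1}y_j^TG_jy_j)^{-1}$, so that
$$Gy_j=\beta_jG_jy_j,\qquad G-G_j=-m^{-1}\beta_jG_jy_jy_j^TG_j.\tag{S.1}$$
Both $\beta_j$ and $(1+m^{-1}\operatorname{tr}\Sigma G)^{-1}$ are bounded by $|\zeta|/|\operatorname{Im}\zeta|$, or by 1 if $\zeta<0$. Since $G-G_j$ has rank at most one and bounded norm, Lemma S.1(i) shows that their difference tends to 0 in $L^2$. Also $\operatorname{tr}(SG)=\sum_j(1-\beta_j)$. Therefore, in probability,
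$$\beta_j\to\beta(\zeta):=1-c-c\zeta s_F(\zeta),\qquad 1+m^{-1}\operatorname{tr}\Sigma G\to1/\beta(\zeta).\tag{S.2}$$
Here $\beta(\zeta)\neq0$ because $m^{-1}\operatorname{tr}\Sigma G$ is bounded.

The second limit is almost sure by Lemma S.2. Thus the measure with mass $d_i/p$ at each $\lambda_i$, which lies between $aF_p$ and $bF_p$, converges to a measure $\delta\,dF$ with $a\le\delta\le b$. Stieltjes inversion gives $\delta(x)=x/|\beta(x)|^2$ on the open set $\mathcal O=\{x>0:F'(x)>0\}$.

Let $K_p(\zeta,\zeta')=p^{-1}\operatorname{tr}(\Sigma G(\zeta)\Sigma G(\zeta'))$. Expanding $S$ and using (S.1), (S.2) and Lemma S.1(i),
$$p^{-1}\operatorname{tr}(SG(\zeta)\Sigma G(\zeta'))=\beta(\zeta)\beta(\zeta')K_p(\zeta,\zeta')+o_P(1).$$
By Lemma S.2 and equicontinuity, $K_p$ therefore converges almost surely, and locally uniformly, to
$$K(\zeta,\zeta')=\frac1{\beta(\zeta)\beta(\zeta')}\int\frac{\lambda\,\delta(\lambda)\,dF(\lambda)}{(\lambda-\zeta)(\lambda-\zeta')}.$$
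For $\zeta=x+\mathrm i\eta$, keeping only the diagonal terms in the eigenbasis of $S$ gives
$$\frac1p\sum_i\frac{\eta^2d_i^2}{|\lambda_i-\zeta|^4}\le\frac1p\operatorname{tr}(\Sigma\operatorname{Im}G\,\Sigma\operatorname{Im}G)=\frac12\operatorname{Re}\{K_p(\zeta,\bar\zeta)-K_p(\zeta,\zeta)\}.\tag{S.3}$$
As $\eta\downarrow0$, we have $\eta K(\zeta,\bar\zeta)\to\pi\delta(x)^2F'(x)$ and $\eta K(\zeta,\zeta)\to0$, uniformly on compact subsets of $\mathcal O$. The first limit is that of a Poisson integral. The second holds because the kernel $\eta/(\lambda-\zeta)^2$ has integral zero and modulus $\eta/|\lambda-\zeta|^2$.

Let $\mathcal I\subset\mathcal O$ be a compact interval. Multiply (S.3) by $2\eta/\pi$ and integrate in $x$ over a slightly larger interval. Let $n\to\infty$, then $\eta\downarrow0$, and then shrink the larger interval. This yields
$$\limsup_np^{-1}\sum_{\lambda_i\in\mathcal I}d_i^2\le\int_{\mathcal I}\delta^2dF.$$
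Expanding the square gives the bound in (i), restricted to $\mathcal I$.

If $c>1$, the proportion of zero eigenvalues tends to $1-1/c=F(\{0\})$, so the average of their $d_i$ tends to $\delta(0)$. Concentration on the sphere and a union bound show that all these $d_i$ tend uniformly to $\delta(0)$. Since $F(\mathcal O\cup\{0\})=1$, finitely many disjoint intervals $\mathcal I$ and the null space account for all but an arbitrarily small proportion of the eigenvalues. This proves (i).

For (ii), use commutators and write $[S,\Sigma]=m^{-1}\sum_jC_j$, where the $C_j=[y_jy_j^T,\Sigma]$ are independent and centered. Let $\mu_k=\int\tau^kdH$. By Lemma S.1(i),
$$p^{-2}\|C_j\|_F^2=2p^{-2}\{\|y_j\|^2\|\Sigma y_j\|^2-(y_j^T\Sigma y_j)^2\}\to2(\mu_1\mu_3-\mu_2^2)$$
in $L^1$, and $E\langle C_1,C_2\rangle^2=O(p^2)$. The terms $\langle C_j,C_{j'}\rangle$, $j<j'$, are centered and uncorrelated. Thus $p^{-1}\|[S,\Sigma]\|_F^2\to2c(\mu_1\mu_3-\mu_2^2)$ in probability, and this limit is positive since $H$ is not a point mass. With $G=G(-1)$,
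$$4\operatorname{tr}(w_0(S)R^2)\ge\|[w_0(S),R]\|_F^2=\|[w_0(S),\Sigma]\|_F^2=\|G[S,\Sigma]G\|_F^2.$$
By Lemma S.1(ii), the last expression is at least a positive constant times $p$ with probability tending to one. The matrix $[w_0(S),\Sigma]$ is regular, so Lemma S.2 gives (ii).

For (iii), note that $L_1(\Sigma,\Sigma_0)=\operatorname{tr}\Sigma^2-\sum_id_i^2$ and $L_2(\Sigma,\Sigma_0)=\sum_i\log d_i-\log\det\Sigma$. Approximating $\delta$ in (i) by continuous functions with values in $[a,b]$ gives the limits
$$\ell_1=\mu_2-\int\delta^2dF,\qquad \ell_2=\int\log\delta\,dF-\int\log\tau\,dH.$$
The same argument applies with $n$ in place of $m$. Part (ii) gives $\ell_1>0$. Then $\ell_2>0$, because the two losses are comparable when both arguments have spectra in $[a,b]$. □

For $g(\lambda)=\sum_l\theta_l/(\lambda+\rho_l)$ with $\rho_l>0$, define
$$M^g=\sum_l\theta_l\,\beta(-\rho_l)\,G(-\rho_l)A,$$
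and define $M_j^g$ with $G_j$ in place of $G$. Then $M_j^g$ is independent of $z_j$. By (S.1) and (S.2),
$$\|M^g\|+\|M_j^g\|+\|M^g-M_j^g\|_F\le C_g,\qquad E\|g(S)y_j-M_j^gz_j\|^2=o(p).\tag{S.4}$$
The next lemma shows that $g(S)$ can undo $\Sigma^{1/2}$ row by row in the $\ell^4$ norm, even when $p>n$.

**Lemma S.4** *For every $\epsilon>0$ there is $g\in\mathcal G$, with no constant term and depending only on $\epsilon,H,c,a,b$, such that*
$$\max_{j,k}\Pr\big(\|(M_j^g)^Te_k-e_k\|_4>\epsilon\big)\to0.$$

*Proof of Lemma S.4.* We first derive the usual deterministic equivalent of the resolvent. Fix $\zeta=-\rho$ and put $\bar G=(\beta\Sigma+\rho I)^{-1}$, where $\beta=\beta(-\rho)\in(0,1]$. For non-random unit vectors $u,v$, the variables $u^TG_jy_j$ and $v^Ty_j$ are bounded in $L^{2q}$. By (S.1), $u^T(G-G_j)v$ is $O(1/m)$ in $L^q$. Burkholder's inequality, applied to the martingale that reveals the observations one at a time, gives
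$$E|u^T(G-EG)v|^q\le Cm^{-q/2}.$$
Moreover,
$$\bar G-EG=E[G(S-\beta\Sigma)]\bar G=\big\{E[(\beta_1-\beta)G_1y_1y_1^T]+\beta E[G_1-G]\Sigma\big\}\bar G.$$
Testing against $u,v$ and using (S.2) shows that $\|EG-\bar G\|\to0$. As $pm^{-q/2}\to0$, a union bound shows that the largest absolute entry in row $k$ of $(G_j-\bar G)A$ tends to 0 in probability, uniformly in $j,k$. The row has bounded Euclidean norm, so its $\ell^4$ norm also tends to 0.

We may therefore replace $M_j^g$ by $\bar M=\sum_l\theta_l(\Sigma+\tilde\rho_lI)^{-1}A$, where $\tilde\rho=\rho/\beta(-\rho)\ge\rho$. The functions $1/(\tau+\tilde\rho)$, for rational $\rho>0$, span a dense subspace of $C[a,b]$. Indeed, the Stieltjes transform of a signed measure annihilating them is analytic at infinity and has zeros accumulating there, so the measure is zero. Approximating $\tau^{-1/2}$ with rational coefficients gives $\|\bar M-I\|\le\epsilon/2$. □

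We now remove the linear part of a nonlinear function of $g(S)y_j$. Pairing a de-biased linear step with such a nonlinear step is an idea from orthogonal approximate message passing (Ma and Ping, 2017). Here it produces a noisy copy of $Z$.

**Lemma S.5** *Let (A1) to (A3) hold with $\nu\ne N(0,1)$. There are $\gamma_1=\gamma_1(\nu,H,c,a,b)>0$ and, for large $n$, matrices $U\in V$ with $\|U\|\le1$ such that $\liminf_np^{-1}\langle U,R\rangle\ge\gamma_1$ almost surely.*

*Proof of Lemma S.5.* In this proof $G=G(-1)$. Consider first the unobservable matrix
$$T_0=m^{-1}ZY^TG=A^{-1}w_0(S).$$
Let $\tau$ be distributed according to the spectral measure of $\Sigma$ at $u_i$. Its mean is $d_i$ and its variance is $\|Ru_i\|^2$. The derivative of $x^{-1/2}$ is at most $-1/(2b^{3/2})$ on $[a,b]$, so
$$u_i^TRA^{-1}u_i=\operatorname{Cov}(\tau,\tau^{-1/2})\le-\frac{\|Ru_i\|^2}{2b^{3/2}}.$$
Multiply by $w_0(\lambda_i)$ and sum. By Lemma S.3(ii),
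$$\limsup_np^{-1}\langle R,T_0\rangle\le-\frac{\gamma_0}{2b^{3/2}}\quad\text{almost surely}.\tag{S.5}$$
It remains to imitate $T_0$ within $V$.

Let $\phi$ be the characteristic function of $\nu$, and choose $t_0>0$ with $|\phi-1|\le1/2$ on $[-t_0,t_0]$. On this interval,
$$f(x)=\phi'(x)/\phi(x)+x$$
is $C^2$, with $f(0)=f'(0)=0$. There is a rational $t\in(0,t_0/2)$ with $f(t)\ne0$. Otherwise $\phi(x)=e^{-x^2/2}$ near 0, so $\nu$ would have the Gaussian moments and be Gaussian.

For $v\in\mathbb R^p$ put $\varphi(v)=Ee^{\mathrm itv^Tz_1}=\prod_l\phi(tv_l)$. This function is $t$-Lipschitz. If $\|v\|_\infty\le2$, then $|\varphi(v)|\ge e^{-t^2\|v\|^2}$, and independence of the coordinates gives
$$E\Big[\Big(\frac{\mathrm i\,e^{\mathrm itv^Tz_1}}{\varphi(v)}+t\,v^Tz_1\Big)e_l^Tz_1\Big]=f(tv_l).\tag{S.6}$$
Since $f$ is Lipschitz and $|f(x)|\le Cx^2$, there is a constant $C_\nu$, depending only on $\nu$, such that
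$$\big\|\big(f(tv_l)/f(t)\big)_{l\le p}-e_k\big\|\le C_\nu\|v-e_k\|_4\quad\text{whenever }\|v-e_k\|_4\le1.\tag{S.7}$$

Choose $\epsilon\in(0,1)$ with $(3bC_\nu+1)\epsilon\le\gamma_0/(4b^{3/2})$. Take $g$ from Lemma S.4, and write $M=M^g$ and $M_j=M_j^g$. Let $\iota$ be a bounded Lipschitz function on $\mathbb C$ which equals $1/x$ for $|x|\ge\exp(-t^2C_g^2)$. For a matrix $B$ and $x\in\mathbb R^p$, define $\Psi(B,x)\in\mathbb R^p$ by
$$\Psi(B,x)_k=\operatorname{Re}\frac{\mathrm i\,\iota(\varphi(B^Te_k))\,e^{\mathrm itx_k}+tx_k}{f(t)}.$$
Then
$$\|\Psi(B,x)\|\le C(\sqrt p+\|x\|),\qquad \|\Psi(B,x)-\Psi(B',x')\|\le C(\|B-B'\|_F+\|x-x'\|).$$
Let $\widehat Z$ have columns $\hat z_j=\Psi(M,g(S)y_j)$, and put $T=m^{-1}\widehat ZY^TG$. These bounds and Lemma S.2 show that $\widehat Z/\sqrt m$ and $T$ are regular. So is $T_0=A^{-1}(I-G)$. In particular, $\|T-T_0\|_F\le C_*\sqrt p$ for a constant $C_*$. By (S.4),
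$$E\|\hat z_j-\Psi(M_j,M_jz_j)\|^2=o(p).\tag{S.8}$$

Let $B_j$ be the conditional expectation of $\Psi(M_j,M_jz_j)z_j^T$ given the other observations. Its rows are bounded in norm, by Bessel's inequality. By Lemma S.4, (S.6) and (S.7), row $k$ is within $C_\nu\epsilon$ of $e_k^T$ with probability tending to one, uniformly in $k$. Hence
$$E\|B_j-I\|_F^2\le C_\nu^2\epsilon^2p+o(p).\tag{S.9}$$

The functions $1/(\lambda+\rho)$, $\rho>1$, span a dense subspace of $C_0[0,\infty)$, by uniqueness of Stieltjes transforms. Choose $h$ in their span with $|h|\le2b$ and $C_*^2\int(\delta-h)^2dF\le\epsilon^2$. With $v_j=(\Sigma-h(S))Gy_j$, put
$$\Phi=\frac1p\langle\Sigma-h(S),T-T_0\rangle=\frac1{pm}\sum_jv_j^T(\hat z_j-z_j).$$
By exchangeability, $E\|v_j\|^2\le9b^2E\operatorname{tr}(G^2S)\le9b^2p$. Apply (S.4) to $1/(\lambda+1)$ and to $h(\lambda)/(\lambda+1)$, which has simple poles. This gives a matrix $N_j$, a function of the other observations, with $E\|v_j-N_jz_j\|^2=o(p)$. It follows that
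$$E\|N_j\|_F^2=E\|N_jz_j\|^2\le9b^2p+o(p).$$
The leading constant does not depend on $g$ or $h$. By (S.8) and (S.9),
$$|E\Phi|=p^{-1}|E\langle N_1,B_1-I\rangle|+o(1)\le3bC_\nu\epsilon+o(1).$$
Lemma S.2 gives $\Phi-E\Phi\to0$ almost surely. By Lemma S.3(i), replacing $\Sigma-h(S)$ by $R$ changes $\Phi$ by at most $\epsilon+o(1)$. Together with (S.5), this proves
$$\limsup_np^{-1}\langle R,T\rangle\le-\frac{\gamma_0}{4b^{3/2}}\quad\text{almost surely}.$$

By the definition of $\Psi$, the matrix $T$ is the sum of $D_1T_1+D_2T_2$ and a multiple of $g(S)w_0(S)$. Here $D_1,D_2$ are real diagonal matrices of bounded norm, and
$$T_1=m^{-1}\cos(t\,g(S)Y)\,Y^TG,\qquad T_2=m^{-1}\sin(t\,g(S)Y)\,Y^TG.$$
The multiple of $g(S)w_0(S)$ is orthogonal to $R$. The nuclear norm of $T_i-[T_i]_\kappa$ is at most $\|T_i\|_F^2/\kappa\le Cp/\kappa$. For a large fixed integer $\kappa$, the matrix
$$U'=-\operatorname{sym}(D_1[T_1]_\kappa+D_2[T_2]_\kappa)$$
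therefore has bounded norm and satisfies $\liminf_np^{-1}\langle U',R\rangle\ge\gamma_0/(8b^{3/2})$. It uses two fixed tuples, so it lies in $V$ for large $n$. Dividing it by a constant gives $U$. □

*Proof of Theorem 1.* Condition on $V$, and let $B_1,\dots,B_d$ be an orthonormal basis of it, with $d\le Cp\log n$. By Lemma S.1(i) and the Marcinkiewicz–Zygmund inequality, each $\langle B_l,\widetilde S-\Sigma\rangle$ has $L^q$ norm at most $Cn_2^{-1/2}$. Put $\epsilon_n=p^{-1/2}\|\Pi_V(\widetilde S-\Sigma)\|_F$. Minkowski's inequality in $L^{q/2}$ gives
$$E\epsilon_n^q\le C(n_2^{-1}\log n)^{q/2}.$$
By (A3), $\epsilon_n\log n\to0$ almost surely, and $E\epsilon_n^2\to0$.

Take $U$ and $\gamma_1$ from Lemma S.5, or $U=0$ and $\gamma_1=0$ if $\nu$ is Gaussian. Note that $\gamma_1\le b$. We have
$$L_1(\Sigma,\widehat\Sigma_1)=\min_{B\in V}\|B-\Sigma\|_F^2+p\epsilon_n^2.\tag{S.10}$$
The choice $B=\Sigma_0+\gamma_1U$ gives $\limsup_np^{-1}L_1(\Sigma,\widehat\Sigma_1)\le\ell_1-\gamma_1^2$ almost surely.

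For the inverse Stein's loss, let $\Omega=\Sigma_0^{-1}-sU$ with $s=\gamma_1/(4b^2)$. All matrices on the segment from $\Sigma_0^{-1}$ to $\Omega$ are at least $I/(2b)$, and $\Omega$ is feasible for large $n$. Taylor's theorem gives
$$L_2(\Sigma,\Omega^{-1})\le L_2(\Sigma,\Sigma_0)-s\langle U,R\rangle+2b^2s^2p.$$
By the definition of $\widehat\Sigma_2$,
$$L_2(\Sigma,\widehat\Sigma_2)-L_2(\Sigma,\Omega^{-1})\le\langle\Omega-\widehat\Sigma_2^{-1},\widetilde S-\Sigma\rangle\le p\,\epsilon_n\log n.$$
Thus $\limsup_np^{-1}L_2(\Sigma,\widehat\Sigma_2)\le\ell_2-\gamma_1^2/(8b^2)$ almost surely.

By Lemma S.3(iii), the theorem holds with $\gamma=\gamma_1^2\min\{1/\ell_1,1/(8b^2\ell_2)\}$. The claim about averages follows because $L_1(\Sigma,B)$ is convex in $B$ and $L_2(\Sigma,B)$ is convex in $B^{-1}$. □

*Proof of Theorem 2.* This is the classical invariance argument. Draw the $Q_p$ independently from Haar measure. For both losses, the Bayes estimator is the posterior mean of $\Sigma$. For Gaussian data this mean is an orthogonally equivariant function of the sample covariance matrix. It thus commutes with the reflection in each sample eigenvector, and has the form $PDP^T$. Consequently every estimator has Bayes risk at least that of $\widehat\Sigma_{\rm Ideal}$, which is $p\ell_r+o(p)$ by Lemma S.3(iii).

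Suppose an estimator had the stated property. By Fubini's theorem, $\limsup_np^{-1}L_r(\Sigma,\widehat\Sigma)<\ell_r$ almost surely under the joint law. Uniformly in $B$, the quantities $p+L_r(\Sigma,B)$ and $p+L_r(I,B)$ are within constant factors of each other. Replace $\widehat\Sigma$ by $I$ whenever $L_r(I,\widehat\Sigma)>Cp$. For large $C$ this happens only finitely often, and the modified estimator has bounded normalized loss. Fatou's lemma now contradicts the lower bound on its Bayes risk. □

One more lemma is needed for Theorem 3. From here on $c$ is small, and constants do not depend on $c$. Put $\Xi=m^{-1}ZZ^T-I$. By Lemma S.1(ii), the event $\mathcal E=\{\|\Xi\|\le3\sqrt c\}$ has probability tending to one. On it, the spectrum of $S$ lies in $[a/2,2b]$. Define
$$\|B\|_*=\limsup_n\big(p^{-1}E\|B\|_F^2\mathbf 1_{\mathcal E}\big)^{1/2},$$
and write $B\approx B'$ if $\|B-B'\|_*=o(\sqrt c)$. For a function $w(s,t)$, let $w_\Sigma(B)$ multiply the $(k,l)$ entry of $B$, in an eigenbasis of $\Sigma$, by $w(\tau_k,\tau_l)$. Define $w_S$ likewise. Put $\alpha(s,t)=\sqrt t/(\sqrt s+\sqrt t)$.

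**Lemma S.6** *Let $\chi$ be a trigonometric polynomial plus a linear function, with $E\chi(z)=Ez\chi(z)=0$ and $E\chi'(z)=1$. Put $X=S^{-1/2}Y$ and $N=m^{-1}\chi(Z)Z^T$. Then*
$$m^{-1}\chi(X)X^T\approx N-\alpha_\Sigma(\Xi).$$

*Proof of Lemma S.6.* Write $X=(I+K)Z$ with $K=S^{-1/2}A-I$. Expand the resolvent around $\Sigma$ in $S^{-1/2}=\pi^{-1}\int_0^\infty(S+\rho I)^{-1}\rho^{-1/2}d\rho$. On $\mathcal E$ this gives
$$\|K\|\le C\sqrt c,\qquad\|K+\alpha_\Sigma(\Xi)\|\le Cc.\tag{S.11}$$
By Lemma S.1(i), each diagonal entry of $\alpha_\Sigma(\Xi)$ has second moment $O(1/m)$. Hence $\|\operatorname{diag}K\|_*=O(c)$. Also $\|N\|_*=O(\sqrt c)$.

Put $\Gamma=\chi(X)-\chi(Z)-KZ$. Then
$$m^{-1}\chi(X)X^T=\{N+K(I+\Xi)+m^{-1}\Gamma Z^T\}(I+K)^T,$$
so it suffices to prove $m^{-1}\Gamma Z^T\approx0$. Row $k$ of this matrix is $e_k^TKW_k$, where
$$W_k=\frac1m\sum_j\{\chi'(Z_{kj})-1+r_{kj}\}z_jz_j^T,\qquad|r_{kj}|\le C\min(1,|(KZ)_{kj}|).$$

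Fix $\epsilon\in(0,1)$. By truncation, write $z=z'+z''$ with $z'$ bounded and centered and $Ez''^2\le\epsilon^2$. Decompose $Z=Z'+Z''$ accordingly. The following three bounds hold for all $k$ with probability tending to one, provided $c$ is small in terms of $\epsilon$.

First, $\|Z''\|\le2\epsilon\sqrt m$ by Lemma S.1(ii). Replacing $z_jz_j^T$ by $z_j'z_j'^T$ therefore changes $W_k$ by at most $C\epsilon$ in norm.

Second, $m^{-1}\sum_j(\chi'(Z_{kj})-1)z_j'z_j'^T$ is within $\epsilon$ of its mean, which is a bounded multiple of $e_ke_k^T$. Indeed, by Bernstein's inequality its quadratic form at a fixed unit vector deviates by $\epsilon/2$ with probability at most $2e^{-m/C_\epsilon}$. Take a union bound over $k$ and a $1/4$-net of size at most $9^p$.

Third, $\|m^{-1}\sum_jr_{kj}z_j'z_j'^T\|\le C\epsilon$. On $\mathcal E$, at most $C\sqrt c\,m$ indices $j$ have $|(KZ)_{kj}|>c^{1/4}$, and the other indices contribute $O(c^{1/4})$. For a fixed set $\mathcal J$ of columns,
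$$\Pr\big\{\|Z'_{\mathcal J}\|>C_\epsilon(\sqrt p+\sqrt{|\mathcal J|}+x)\big\}\le2e^{-x^2}$$
(Vershynin, 2018, Theorem 4.4.5). A union bound gives $\|Z'_{\mathcal J}\|^2\le\epsilon m$ for all $\mathcal J$ with $|\mathcal J|\le C\sqrt c\,m$, as required.

Together these give $\|e_k^TKW_k\|\le C\epsilon\sqrt c+C|K_{kk}|$. These norms are bounded on $\mathcal E$, so the exceptional events do not affect $\|\cdot\|_*$. Hence $\|m^{-1}\Gamma Z^T\|_*\le C\epsilon\sqrt c+Cc$, and $\epsilon$ is arbitrary. □

*Proof of Theorem 3.* We begin part (i) with a rule for computing second moments. Let $\chi$ be as in Lemma S.6 and $\sigma^2=E\chi(z)^2$. The entries $N_{kl}$, $k\ne l$, and $\Xi_{kl}$, $k<l$, are centered and pairwise uncorrelated, with variances $\sigma^2/m$ and $1/m$ respectively. The diagonals have expected squared Frobenius norm $O(1)$.

Apart from the diagonals, these are the second moments of a matrix with i.i.d. Gaussian entries and an independent GOE matrix. The law of that pair is invariant under orthogonal conjugation. We may therefore use the same second moments in an eigenbasis of $\Sigma$, with error $o(p)$ in the quadratic expressions below. The indicator of $\mathcal E$ is immaterial, since the Marcinkiewicz–Zygmund inequality gives $E\|\Xi\|_F^q+E\|N\|_F^q=O(p^{q/2})$. The statements about $\Xi$ alone do not require $\chi$.

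By bounded convergence, the normalized ideal risk tends to $\ell_1$. We first show that
$$\ell_1\le c\Lambda(1)+o(c).\tag{S.12}$$
Fix $\epsilon>0$. Choose finitely many atoms $t_l$ of $H$ such that the other atoms contribute at most $\epsilon$ to $\iint_{s=t}st\,dH\,dH$. Let $Q_l$ be the spectral projection of $\Sigma$ on $[t_l-\eta_n,t_l+\eta_n]$, where $\eta_n\to0$ so slowly that $p^{-1}\operatorname{tr}Q_l\to H(\{t_l\})$. Put $S'=\Sigma+\sum_lQ_l(S-\Sigma)Q_l$. The second moment rule gives $\|S-S'\|_*^2\le c(\Lambda(1)+\epsilon)$.

Let $u=4b\sqrt c$. Let $h$ equal $t_l$ within distance $u$ of $t_l$, equal the identity at distance at least $u(1+1/\epsilon)$ from all the $t_l$, and be linear in between. It is $(1+\epsilon)$-Lipschitz, hence also $(1+\epsilon)$-Lipschitz on symmetric matrices in the Frobenius norm. On $\mathcal E$, for large $n$, $h(S')$ equals $t_lI$ on the range of $Q_l$. Therefore
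$$\|h(S')-\Sigma\|_*^2\le u^2\sum_lH\{\tau:0<|\tau-t_l|\le u(1+1/\epsilon)\}=o(c).$$
Since $\|R\|_F\le\|h(S)-\Sigma\|_F\le(1+\epsilon)\|S-S'\|_F+\|h(S')-\Sigma\|_F$, we obtain (S.12).

Next let $w$ be a polynomial with $w(s,s)=0$, let $\|B\|_*=O(\sqrt c)$, and put $U=2\operatorname{sym}w_S(B)$. Since $\|S-\Sigma\|=O(\sqrt c)$ on $\mathcal E$, we have $U\approx2\operatorname{sym}w_\Sigma(B)$. Since $U\perp V_0$, we also have $\langle U,R\rangle=\langle U,\Sigma-S\rangle$. Thus
$$\|R\|_F^2-\|R-U\|_F^2=-2\langle U,A\Xi A\rangle-\|U\|_F^2.\tag{S.13}$$
Such polynomials approximate, in $L^2(H\otimes H)$, any continuous function multiplied by $\mathbf 1_{\{s\ne t\}}$. To see this, multiply a polynomial approximation by $1-\{1-(s-t)^2/b^2\}^k$ and let $k\to\infty$. These approximations are always made after letting $c\to0$.

Take $B=-\Xi$, and let $w$ approach $\frac12\sqrt{st}\,\mathbf 1_{\{s\ne t\}}$. Then (S.13) gives $\ell_1\ge c\Lambda(1)-o(c)$. This proves the first assertion of (i), and by (S.10) also the second if $J=1$.

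Now let $1<J'<J$. There is a trigonometric polynomial $\psi$ with rational frequencies such that $(E\psi'(z))^2>J'E\psi(z)^2$. Indeed, take a compactly supported function with this property, extend it with a long period $2\pi k$, and approximate it in $C^1$. Put $\mu=Ez\psi(z)$ and $\chi_0(x)=\psi(x)-E\psi(z)-\mu x$. By orthogonality and the Cauchy–Schwarz inequality,
$$J'(\mu^2+E\chi_0^2)\le J'E\psi^2<(\mu+E\chi_0')^2\le J'\Big(\mu^2+\frac{(E\chi_0')^2}{J'-1}\Big).$$
Hence $\chi=\chi_0/E\chi_0'$ satisfies the conditions of Lemma S.6, with $\sigma^2<1/(J'-1)$.

Take $B=m^{-1}\chi(X)X^T$, and write $\bar w=w(s,t)\alpha(s,t)+w(t,s)\alpha(t,s)$. By Lemma S.6 and the second moment rule, the upper and lower limits of $p^{-1}$ times the expectation of (S.13) on $\mathcal E$ are
$$c\iint\big[2\sqrt{st}\,\bar w-\bar w^2-\sigma^2\{w(s,t)^2+w(t,s)^2\}\big]dH(s)\,dH(t)+o(c).$$
Note that $\alpha(s,t)^2+\alpha(t,s)^2=\vartheta(s,t)$. As $w$ approaches $\mathbf 1_{\{s\ne t\}}\sqrt{st}\,\alpha/(\vartheta+\sigma^2)$, the integral tends to
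$$\iint_{s\ne t}\frac{st\,\vartheta}{\vartheta+\sigma^2}\,dH\,dH\ge\Lambda(1)-\Lambda(J').$$

The linear part of $\chi$ contributes a multiple of $I$ to $B$, which $w_S$ annihilates. So $U$ is a finite linear combination of matrices
$$\operatorname{sym}\{m^{-1}S^k\psi_0(S^{-1/2}Y)Y^TS^{l-1/2}\},$$
where $\psi_0$ is a sine or cosine of rational frequency. Approximate the powers of $S$ by elements of $\mathcal G$, uniformly on $[a/2,2b]$. This shows that, for each fixed $c$, the Frobenius distance from $U$ to $V$ is $o(\sqrt p)$ uniformly on $\mathcal E$. The minimum in (S.10) never exceeds $b^2p$, so the complement of $\mathcal E$ is negligible. We conclude that
$$\limsup_np^{-1}E\|\widehat\Sigma_1-\Sigma\|_F^2\le\ell_1-c\{\Lambda(1)-\Lambda(J')\}+o(c)=c\Lambda(J')+o(c).$$
Letting $J'\uparrow J$ proves (i).

For (ii), we use the van Trees argument (see Gill and Levit, 1995) on the orthogonal group. By projecting on a convex set, we may assume that $\widehat\Sigma$ is symmetric with spectrum in $[a,b]$. Draw $Q=(v_1,\dots,v_p)$ from Haar measure. Let $\mathcal R_n=p^{-1}E\|\widehat\Sigma-\Sigma\|_F^2$ be the Bayes risk, and put $\bar\tau_k=Ev_k^T\widehat\Sigma v_k$. Then
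$$p\mathcal R_n\ge\sum_k(\bar\tau_k-\tau_k)^2+\sum_{k\ne l}E(v_k^T\widehat\Sigma v_l)^2.\tag{S.14}$$

Fix $k,l$ with $s=\tau_k\ne t=\tau_l$, and rotate $Q$ so that $\dot v_k=v_l$ and $\dot v_l=-v_k$. Along this rotation,
$$K:=A^{-1}\dot A=(\sqrt s-\sqrt t)\big(s^{-1/2}v_kv_l^T+t^{-1/2}v_lv_k^T\big).$$
With $\psi=-f'/f$, the score of the sample is $\mathcal S=\sum_{j\le n}\{\psi(z_j)^TKz_j-\operatorname{tr}K\}$. We have $E\psi(z)=0$, $Ez\psi(z)=1$, $E\psi(z)^2=J$ and $Ez^2\psi(z)^2<\infty$. Under Haar measure, $E\sum_iK_{ii}^2=O(1/p)$. Expanding the square therefore gives
$$n^{-1}E\mathcal S^2=J\|K\|_F^2+\operatorname{tr}K^2+O(1/p)=\frac{(s-t)^2\{1+(J-1)\vartheta(s,t)\}}{st}+O(1/p).$$
The rotation preserves Haar measure, so integration by parts yields $E(\mathcal S\,v_k^T\widehat\Sigma v_l)=\bar\tau_k-\bar\tau_l$. Hence
$$E(v_k^T\widehat\Sigma v_l)^2\ge(\bar\tau_k-\bar\tau_l)^2/E\mathcal S^2.$$

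Sum over the pairs with $|\tau_k-\tau_l|>\eta$. By (S.14), $p^{-1}\sum_k|\bar\tau_k-\tau_k|\le\mathcal R_n^{1/2}$. Thus $\mathcal R=\liminf_n\mathcal R_n$ satisfies
$$\mathcal R\ge c\{\Lambda_\eta(J)-C_\eta\mathcal R^{1/2}\},$$
where $\Lambda_\eta$ is the integral defining $\Lambda$, restricted to $|s-t|>\eta$. So either $\mathcal R\ge c\Lambda(J)$, or $\mathcal R\ge c\Lambda_\eta(J)-C_\eta'c^{3/2}$. Letting $c\to0$ and then $\eta\downarrow0$ proves (ii). □

# References

Abadir, K. M., Distaso, W., and Žikeš, F. (2014). Design-free estimation of variance matrices. *Journal of Econometrics*, 181:165–180.

Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *The Annals of Probability*, 26:316–345.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *The Annals of Probability*, 21:1275–1294.

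Chen, A. and Bickel, P. J. (2006). Efficient independent component analysis. *The Annals of Statistics*, 34:2825–2855.

Cipolloni, G., Erdős, L., and Schröder, D. (2021). Eigenstate thermalization hypothesis for Wigner matrices. *Communications in Mathematical Physics*, 388:1005–1048.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

He, Z., Chen, Q., Ma, J., Zhang, H., and Yuan, X. (2026). Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.

Huber, P. J. (1981). *Robust Statistics*. Wiley, New York.

Jung, J. H., Chung, H. W., and Lee, J. O. (2021). Detection of signal in the spiked rectangular models. arXiv:2104.13517.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *The Annals of Statistics*, 44:928–953, with supplementary materials.

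Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, 151:233–264.

Ledoit, O. and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *The Annals of Statistics*, 40:1024–1060.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access*, 5:2020–2033.

Montanari, A., Ruan, F., and Yan, J. (2018). Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, 46:2416–2451.

Semerjian, G. (2024). Matrix denoising: Bayes-optimal estimators via low-degree polynomials. arXiv:2402.16719.

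Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, 55:331–339.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis*, 54:295–309.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yin, Y. Q., Bai, Z. D., and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields*, 78:509–521.
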